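# A SHORT PROOF THAT TRANSFORMERS EXECUTE AND LEARN TREE SEARCH OVER CONTINUOUS THOUGHTS

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent paper shows that a Transformer with one softmax attention layer can run reward-ordered depth-first search exactly over its own continuous thoughts, and that empirical risk minimization (ERM) learns to do so. Its executor is a control circuit assembled from a library of ReLU gadgets. We give a proof that needs no such circuit. The search rule has $2C+1$ possible actions at branching factor $C$. Each action is a linear map of a few stored tokens, and the correct action maximizes an explicit score with a margin. One soft-thresholding formula therefore computes the next token, and the norm bounds can be read off that formula. The construction meets all the original resource bounds and uses four heads in place of $C+2$. We also derive the on-policy and full-write-back learning guarantees with their original constants. The reward-gap estimate needed for the latter reduces to the fact that a monotone function changes sign at most once.

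## 1 Introduction

In methods such as Tree of Thoughts (Yao et al., 2023), an outside program decides when a language model branches and when it backtracks. Anonymous (2026), hereafter *the source*, proves that the model can make these decisions itself. Its central result is an exact executor with one attention layer (Theorem 2 there, stated in full as Theorem E.8). Its ERM guarantees rest on this executor. They culminate in Theorem 5 there: teacher forcing on $N$ traces yields a model that finds the goal in a noisy depth-$H$ tree with probability $1-H^{-3}-\widetilde O(H/N)$.

The source's executor follows the control flow of the algorithm. It compares counters, chooses what to read, converts reward and embedding comparisons into bits, combines the bits, and routes the output. Clamps and guards then keep the circuit inside the norm-bounded class. We ask:

*Can the whole decision be made by a single comparison of scores?*

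It can. We read the same neighborhood of the search at every step and score selection, return and termination on one scale. We then shrink the token proposed by each action according to how far its score falls short of the others. Only the correct token survives.

**Contributions.**

- **(C1) Execution from one formula** (Theorem 1). We prove the execution theorem in its full form, including prefixes with noisy registers. The executor never computes a bit that says which action is due.
- **(C2) Four heads** (Theorem 1). One head reads all $C$ candidates of a visit, so the number of heads does not depend on $C$.
- **(C3) Self-contained learning guarantees** (Theorems 2 and 3). We recover the source's Theorems 3 and 5, with a shorter proof of the reward-gap bound at the same constant (Lemma B.2).

No result of the source is assumed.

**Related work.** The source contains the only earlier proof of these theorems that we know. We keep its setting and several of its ideas: rounding registers before use, comparing embeddings in $\ell_1$, and making a softmax read exact with a logit $\log(n+1)$ and a uniform head. We extend that read from one address to a set of addresses. Logarithmic logit scaling appears in Chiang & Cholak (2022), and subtraction of attention maps in Ye et al. (2025). The outline of our learning proofs is also the source's. It builds on the Occam argument (Blumer et al., 1987) and on dataset aggregation (Ross et al., 2011).

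Soft thresholding is classical (Donoho & Johnstone, 1994). With a threshold controlled by a bit, it is a standard ReLU conditional, used in the source and by Braniff & Tian (2025). A. Yang et al. (2025) collect related constructions. Our simplification is to put all actions on one scale and use the score deficits themselves as thresholds.

The abstract of *Internal Tree Search Execution in Transformers* (2026) describes softmax search controllers under separation and rounding conditions, with rollout guarantees for explicit trees. Kim et al. (2026), T. Yang et al. (2026), Dutta et al. (2026) and Ma & Sojoudi (2026) construct or train Transformers that search over discrete nodes. Here arbitrary real vectors must be copied exactly through softmax attention.

## 2 Setting

We restate the source's model. Constants in $O(\cdot)$ may depend on $C,\varepsilon,Z,R$ below and on fixed network depths and head counts. We write $s_+=\max\{s,0\}$ and $\|\cdot\|$ for the Euclidean norm. The shift $S$ sends each one-hot vector $e_k$ to $e_{k+1}$, and the last one to zero.

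### 2.1 The search as a token sequence

**Embeddings and the front end.** The node embeddings and two reserved embeddings $a_0,a_{\rm eos}$ lie in $\{\pm1/\sqrt d\}^d$. Distinct embeddings satisfy $|\langle a,a'\rangle|\le\varepsilon<1/2$. A *thought* is a vector in $\mathbb R^d$ of norm at most $Z$, where $Z\ge1$.

Given a thought and a node embedding, a fixed *front end* fills each of $C\ge2$ slots with a thought, an embedding and a reward in $[-R,R]$. *Valid* slots carry distinct node embeddings, and the other slots carry $a_{\rm eos}$. No continuity is assumed.

**Tokens.** Given a selection budget $B_{\rm sel}$, the context has at most $T=(C+2)(B_{\rm sel}+1)$ columns. Each column has the following blocks:

- thoughts $z,z_{\rm src}$, a reward $r$, and parent, current and candidate embeddings $P,U,V$;
- *binary blocks*: a phase $\phi\in\{e_1,\dots,e_{C+1}\}$, a return flag $b$, a validity bit $\nu$, a constant $\iota=1$, a mask $w\in\{0,1\}^C$, counters $n_{\rm v},n_{\rm c}\in\{e_0,\dots,e_C\}$, and pointers $\pi_\uparrow,\pi_{\rm fr},\pi_{{\rm fr}\uparrow}\in\{0,e_1,\dots,e_T\}$;
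- a position $\pi$, equal to $e_n$ in column $n$, which is supplied and never predicted;
- $O(d+T)$ scratch coordinates.

Unless specified otherwise, $\phi=e_1$, $\iota=1$, $n_{\rm v}=n_{\rm c}=e_0$, and the remaining blocks other than $\pi$ are zero. The root token has $z=z_{\rm src}=z_{\rm root}$, $P=a_0$ and $U=a_{\rm root}$.

**Records and anchors.** The root token and each selection token open a *visit*. If a visit opens in column $f$ and execution continues, the front end is called on its $z$ and $U$. Columns $f+1,\dots,f+C$ then receive the visit's *records*. Record $j$ holds slot $j$ in $(z,V,r,\nu)$ and has $\phi=e_{j+1}$ and $\pi_{\rm fr}=e_f$. Its counter $n_{\rm v}$ is the number of valid slots. It copies $z_{\rm src},P,U,w,n_{\rm c},\pi_\uparrow,\pi_{{\rm fr}\uparrow}$ from column $f$.

The model is queried at *anchors*, which are last records and return tokens. At an anchor $x$ we name the following columns, whenever the relevant pointer is nonzero:

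- $x_1,\dots,x_C$ are the $C$ columns after position $\pi_{\rm fr}(x)$;
- $x'_1,\dots,x'_C$ are the $C$ columns after position $\pi_{{\rm fr}\uparrow}(x)$;
- $y$ is the column at position $\pi_\uparrow(x)$.

**The search rule.** The $2C+1$ actions emit the tokens in Table 1.

*Table 1: The token emitted by each action.*

| Action | Blocks that differ from the defaults |
|---|---|
| $\mathrm{sel}_j$ | $z=z_{\rm src}=z(x_j)$, $P=U(x)$, $U=V(x_j)$, $\pi_\uparrow=\pi(x)$, $\pi_{{\rm fr}\uparrow}=\pi_{\rm fr}(x)$ |
| $\mathrm{ret}_j$ | $z=z_{\rm src}=z_{\rm src}(y)$, $b=1$, $w=w(y)+e_j$, $n_{\rm c}=Sn_{\rm c}(y)$; $P,U,n_{\rm v}$ and the three pointers as in $y$ |
| $\mathrm{end}$ | $P=a_0$, $U=a_{\rm eos}$ |

Slot $j$ is *eligible* if $\nu(x_j)=1$ and $w_j(x)=0$. If some slot is eligible, the rule takes $\mathrm{sel}_j$ for an eligible slot of largest reward, with a fixed tie rule. The *gap* of this selection is its lead over the other eligible rewards, or $+\infty$ if there are none. If no slot is eligible, the rule takes $\mathrm{end}$ in the root visit. In any other visit it takes $\mathrm{ret}_j$ for the slot with $V(x'_j)=U(x)$, which resumes the visit of $y$.

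Execution stops at an accepting node, at $\mathrm{end}$, or after $B_{\rm sel}$ selections. The rule's own run is the *teacher trace*. The source writes the first two tests as $n_{\rm c}<n_{\rm v}$ and $P=a_0$, and the mask update as an OR. Lemma A.1 shows that this is the same rule.

**Feedback.** The interface acts on a prediction by *decoding* each embedding and binary block to its nearest legal value. Distinct legal values are at distance at least one, so errors below $1/2$ decode correctly. Under *raw feedback*, the stored prediction is unchanged except that its thoughts are clipped to norm $Z$.

### 2.2 Transformer class

A Transformer starts with a columnwise ReLU network (FFN) and then alternates causal attention layers with FFNs. On columns $X_1,X_2,\dots$, attention computes

$$X_n\longmapsto X_n+\sum_h W_h\,\frac{\sum_{k\le n}\exp(X_k^\top B_hX_n)\,X_k}{\sum_{k\le n}\exp(X_k^\top B_hX_n)}.$$

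FFNs have no skip connection, and there is no normalization. The *score radius* and *value radius* bound the operator norms of $B_h$ and $W_h$. The *FFN radius* bounds the operator norms of FFN weights and the norms of their biases. A *growth constant* $c_{\rm ffn}$ requires $\|\psi(x)\|\le c_{\rm ffn}\|x\|$ for each FFN $\psi$ and every real input. We write $F(E)$ for the last output column on a prefix $E$, without its position block.

A *class* $\mathcal F$ fixes an architecture, these bounds, and $D$ free coefficients. All other coefficients are zero. Its parameter set is compact, so squared-loss minimizers exist.

## 3 An exact executor with four heads

We treat clean and noisy prefixes together.

**Setting 1 (Execution).** Fix $t\in(0,1]$ and put $\eta=3(1-\varepsilon)/7$. A *canonical prefix* ends at an anchor and is generated as in Section 2.1, with two liberties. Earlier selections may take any eligible slot, and the thoughts of each emitted token may be replaced by arbitrary thoughts before use.

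A *perturbed prefix* is obtained from a canonical one by moving, in any columns,

- each of $P$ and $U$ by at most $\eta$ in norm;
- each binary or scratch coordinate by at most $1/4$;
- outside records, each coordinate of $V$ and $r$ by at most $1/4$.

The *repair* $\bar x$ of a column rounds its binary blocks and deletes its scratch. The *label* $o(E)$ is the entry of Table 1 for the action due in the canonical prefix, evaluated on the repaired columns of $E$. On a canonical prefix, this is the rule's next token. A prefix is *in scope* unless the action now due is a selection with gap below $t$.

**Theorem 1 (Exact execution).** *Under Setting 1, there is a Transformer $F^\star$ with one attention layer and four heads such that:*

*(a) $F^\star(E)=o(E)$ on every canonical or perturbed prefix in scope.*

*(b) Its raw-feedback rollout equals the teacher trace until execution stops or a selection with gap below $t$ is due.*

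*(c) Its token width is $p=\Theta(d+T)$, and its FFNs have four hidden layers of width $O(p)$. Its score radius is $\log(T+1)$ and its FFN radius is $O(\sqrt p+t^{-1})$. Its value radius and growth constant are $O(1)$. It has $O(p)$ nonzero coefficients, in positions independent of $t$.*

Since $4\le C+2$, adding zero heads gives the source's head count. The proof is in Appendix A. Attention gathers $x$, $y$ and all the $x_j,x'_j$ into one column $X$. Action $c$ then has a linear output $L_cX$ and a score $s_c$. With $\Gamma(v;\theta)$ denoting soft thresholding at level $\theta$, the entire output network is

$$\psi_1(X)=\sum_c\Gamma\Big(L_cX;\ \lambda\sum_{c'}(s_{c'}-s_c)_+\Big),\qquad\lambda=O(t^{-1}).\tag{1}$$

## 4 Learning the executor

Call any Transformer satisfying Theorem 1(a) an *executor at threshold $t$*. The next two theorems hold for every class containing an executor, so they do not depend on which construction is used. Let $\mathcal N(\alpha)$ be the least size of an $\alpha$-cover of $\mathcal F$ by its own members, under $d_\infty(F,G)=\sup_E\|F(E)-G(E)\|$. Each setting specifies the range of $E$.

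### 4.1 On-policy imitation learning

**Setting 2 (On-policy training).** Instances are i.i.d., each with its own front end. Feedback is raw, and $\mathcal F$ contains an executor at threshold $t$. The front end and the choice of ERM are measurable.

Compare each output with the rule's token for the decoded input. The output is an *exit* if the difference has norm at least $\eta$ in $P$ or in $U$, or at least $1/4$ jointly in the other non-thought blocks. This test precedes any stop that the output triggers. A prefix is *admitted* if it contains no exit and no selection with gap below $t$ has occurred or is due. Admitted prefixes are perturbed prefixes in scope, and $d_\infty$ ranges over them.

Put $\rho''=\min\{1/4,\eta/(2C+2)\}$ and start from any member of $\mathcal F$. In each round, run the current model on $N$ new instances and label all admitted prefixes. If every error $\|F(E)-o(E)\|$ is below $\rho''$, return that model. Otherwise refit by squared-loss ERM on all labels collected so far.

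**Theorem 2 (On-policy learning).** *Under Setting 2, the protocol stops within $K=\mathcal N(\rho''/3)$ rounds. For any $\delta\in(0,1)$, with probability at least $1-\delta$ over training, the returned model exits from an admitted prefix of a new instance with probability at most*

$$1\wedge\frac{\log K+\log(1/\delta)}N.$$

A wrong decoded decision is an exit. The bound therefore also covers violations of the search rule before stopping or the first small gap.

### 4.2 Teacher forcing with full write-back

**Setting 3 (Teacher-forced training).** An instance is a complete $C$-ary tree of depth $H\ge2$, with $d=\Theta(H)$ and $B_{\rm sel}=5H$. Each internal node independently prefers a uniformly random child. The preferences lead from the root to the only accepting node, a leaf $s^\star$.

At a node of height $k$, the preferred child has utility $N(1,\tau_k^2)$ and the others have utility $N(0,\tau_k^2)$. All utilities are independent given the preferences. Let $\ell=\lfloor\log_CH\rfloor$. The noise level $\tau_k$ makes the preferred child miss first place with probability $\bar\zeta\in(0,1/2)$ if $k\le\ell$, and $H^{-3}C^{\ell-k}$ if $k>\ell$. Utility $Y$ gives reward $2G_k(Y)-1$, where $G_k$ is the average of the $C$ utility distribution functions.

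The front end rounds $z$ to the nearest node embedding. It returns that node's children and their rewards, using each child's embedding as its thought. Leaves have no valid slots, and $z_{\rm root}=a_{\rm root}$.

*Full write-back* stores decoded blocks and clears $V$, $r$ and scratch in each prediction. It rounds both thoughts to node embeddings, or sets them to zero at $\mathrm{end}$. Let $\rho>1/2$ be half the least distance between node embeddings, and put $\rho_{\rm wb}=\min\{\rho,4/5\}$.

Before sampling, fix $N\ge1$, $\delta\in(0,1)$, $\sigma\in[0,\rho_{\rm wb}/4]$, and a class containing an executor at threshold

$$t_N=\frac{\delta}{C(C-1)NB_{\rm sel}}.$$

ERM minimizes squared error over all anchors in the teacher traces of independent instances $I_1,\dots,I_N$. Let $e(F,I)$ be the largest error $\|F(E)-o(E)\|$ on the teacher trace of $I$. Here $d_\infty$ ranges over a fixed set of prefixes that includes all teacher prefixes and has column norms $O(1)$.

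**Theorem 3 (Learning with full write-back).** *Under Setting 3, with probability at least $1-\delta$ over training, the following holds for every ERM and every $F\in\mathcal F$ with $\max_ie(F,I_i)+\sigma\le\rho_{\rm wb}/4$. Outside a set of test instances of probability at most*

$$v_N=1\wedge\frac{\log\mathcal N(\rho_{\rm wb}/8)+\log(2/\delta)}N,$$

*the rollout stores exactly the teacher's columns. This remains true if arbitrary history-dependent vectors of norm at most $\sigma$ are added to the predictions before decoding. The rollout reaches $s^\star$ within $5H$ selections with probability at least $1-H^{-3}-v_N$.*

*If depths are fixed and widths and radii are polynomial in $NH/\delta$, then $v_N=O(D\log(NH/\delta)/N)$.*

Theorem 1(c) supplies such classes, with $p=\Theta(H)$. The *sparse template* frees the coefficients on the support of $F^\star$, so $D=O(H)$ and $v_N=\widetilde O(H/N)$. Its *dense companion* frees all coefficients, so $D=O(H^2)$ and $v_N=\widetilde O(H^2/N)$.

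## 5 Conclusion and Limitations

**Conclusion.** A step of depth-first search is a choice, with a margin, among $2C+1$ linear maps. This description gives the executor and its norm bounds together, and the learning guarantees follow with the source's constants.

**Limitations.** We inherit the fixed front end, exact real arithmetic, exact ERM and the reward-gap condition. The on-policy round bound remains exponential in $D$. We do not revisit the source's bound for single-path procedures (its Theorem 1(a)) or its analysis of teacher forcing under raw feedback (its Theorem 4).

## Guide to the appendices

Appendix A proves Theorem 1. Appendix B proves Theorems 2 and 3. Appendix C compares the steps with those of the source.

## A Exact execution

### A.1 Links and soft thresholding

**Lemma A.1 (Links).** *At every anchor $x$ of a canonical prefix:*

*(i) The $x_j$ are the records of the current visit. The mask marks the slots already selected in this visit, and the counters count its valid and marked slots.*

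*(ii) In the root visit, $P=a_0$ and $\pi_\uparrow=\pi_{{\rm fr}\uparrow}=0$.*

*(iii) In any other visit, $P\ne a_0$, the visit was selected at the anchor $y$, and the $x'_j$ are the records of $y$'s visit. Moreover, $V(x'_j)=U(x)$ holds exactly for the slot selected at $y$.*

*Proof.* Induct on anchors. The first anchor of a visit has these properties by construction. The matching slot is unique because valid embeddings are distinct and differ from $a_{\rm eos}$. A return token inherits the links and embeddings of the earlier anchor $y$. It marks and counts the slot selected at $y$, which was valid and unmarked there. ∎

For a vector $v$ and a scalar $\theta\ge0$, define coordinatewise

$$\Gamma(v;\theta)=(v-\theta)_+-(-v-\theta)_+.$$

This moves each coordinate toward zero by $\theta$, stopping at zero. Hence

$$\Gamma(v;0)=v,\qquad\Gamma(v;\theta)=0\ \text{ if }\theta\ge\|v\|_\infty,\qquad\|\Gamma(v;\theta)\|\le\|v\|.\tag{2}$$

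Also, $\Gamma(v;\theta)=(1-\theta)v$ when $v$ is a $0/1$ vector and $\theta\le1$.

### A.2 Reading the neighborhood

Fix a perturbed prefix in scope; canonical prefixes are a special case. Every coordinate of a repaired column has magnitude at most $M=\max\{Z,R,2\}$.

**The initial FFN.** On each column $x$, first compute $\bar x$. To do so, drop the scratch and apply $\beta(s)=(2s-\frac12)_+-(2s-\frac32)_+$ to the binary coordinates. From now on, block names refer to repaired columns. Form the payload

$$v=\big(\bar x,\ \Gamma(\bar x;M(1-\phi_2)_+),\ \dots,\ \Gamma(\bar x;M(1-\phi_{C+1})_+)\big),$$

and number its parts $0,\dots,C$. By (2), part $j\ge1$ equals $\bar x$ on a record of slot $j$ and vanishes on all other columns.

Next form three address vectors and a threshold:

$$u_1=\sum_{j=1}^CS^j\pi_{\rm fr},\qquad u_2=\sum_{j=1}^CS^j\pi_{{\rm fr}\uparrow},\qquad u_3=\pi_\uparrow,\qquad\theta=\Big(1-\sum_{k=1}^T\frac{\log(k+1)}{\log(T+1)}\pi_k\Big)_+.$$

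Let $q_i=\Gamma(u_i;\theta)$. In column $n$ this equals $u_i\log(n+1)/\log(T+1)$. Define

$$\psi_0(x)=(v,q_1,q_2,q_3,0,0,0),$$

where the zeros are three buffers, each the size of $v$. The length of this vector is our token width $p=\Theta(d+T)$.

**Attention.** Let $v_k$ be the payload of column $k$. Head $i\in\{1,2,3\}$ gives column $k$ the score $\log(T+1)\langle e_k,q_i\rangle$. This is bilinear, since $e_k$ is that column's position block. Head $0$ has all scores zero.

Let $A_i$ be the average of the payloads under head $i$, and put $(m_1,m_2,m_3)=(C,C,1)$. Head $i\ge1$ writes $(1+m_i)A_i$ into buffer $i$. Head $0$ writes $-A_0$ into all three buffers.

**Lemma A.2 (Exact read).** *After attention, the anchor's column $X$ satisfies $\|X\|_\infty\le CM$. It holds $\bar x$ and all $\bar x_j$ in fixed coordinates. Outside the root visit, it also holds $\bar y$ and all $\bar x'_j$ in fixed coordinates.*

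*Proof.* Let the anchor be column $n$. Head $i\ge1$ gives column $k$ the unnormalized weight $1+n(u_i)_k$. If $u_i\ne0$, Lemma A.1 shows that $u_i$ marks exactly $m_i$ columns, all visible. The weights then sum to $n(1+m_i)$, so buffer $i$ contains

$$(1+m_i)A_i-A_0=\frac1n\sum_{k\le n}\big(1+n(u_i)_k\big)v_k-\frac1n\sum_{k\le n}v_k=\sum_k(u_i)_kv_k.$$

Thus part $j$ of buffer 1 is $\bar x_j$, part $j$ of buffer 2 is $\bar x'_j$, and part $0$ of buffer 3 is $\bar y$. The skip connection keeps $\bar x$. If $u_i=0$, the buffer contains $m_iA_0$. In both cases its entries have magnitude at most $CM$. ∎

In the root visit, we let $y$ and $x'_j$ denote whatever those coordinates contain.

### A.3 Scoring the actions

Define the following functions of $X$:

$$\begin{aligned}s_{\mathrm{sel}_j}&=r(x_j)+R+2-(2R+4)\big(1-\nu(x_j)+w_j(x)\big),\\ s_{\mathrm{end}}&=1-3\textstyle\sum_k\pi_\uparrow(x)_k,\\ s_{\mathrm{ret}_j}&=-\|U(x)-V(x'_j)\|_1/\sqrt d.\end{aligned}$$

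**Lemma A.3 (Margin).** *The action due outscores every other action by at least $t/14$.*

*Proof.* Eligible selections score at least $2$, and ineligible ones at most $-2$. The action $\mathrm{end}$ scores $1$ in the root visit and $-2$ elsewhere. Returns always score at most $0$.

If a selection is due, it therefore leads the other eligible selections by its gap, which is at least $t$. It leads all remaining actions by at least $1$. If $\mathrm{end}$ is due, it leads by at least $1$.

Suppose a return is due. Sign embeddings satisfy $\|a-a'\|_1/\sqrt d=1-\langle a,a'\rangle$. By Cauchy–Schwarz, moving $a$ by at most $\eta$ changes the left side by at most $\eta$. So the correct return scores at least $-\eta$, and every other return scores at most $-(1-\varepsilon)+\eta$. All remaining actions score at most $-2$. The lead is at least $1-\varepsilon-2\eta=(1-\varepsilon)/7>1/14$. ∎

### A.4 Proof of Theorem 1

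Write each constant in Table 1, including the defaults, as a multiple of $\iota(x)=1$. The token of action $c$ is then $L_cX$ for a fixed matrix $L_c$. This matrix copies coordinates, each at most twice, and adds $\iota(x)$ times a vector of norm $O(1)$ with entries in $[-1,1]$. Hence $L_c$ has operator norm $O(1)$ and at most two nonzero entries per row. Lemma A.2 gives $\|L_cX\|_\infty\le CM+1$.

Define $\psi_1$ by (1) with $\lambda=14(CM+1)/t$. Let $F^\star$ be $\psi_0$, followed by the attention layer, followed by $\psi_1$.

*(a) Exactness.* By Lemma A.3, the threshold in (1) is zero for the action due. For every other action it is at least $CM+1$. By (2), the sum equals $o(E)$.

*(b) Rollout.* Clipping and decoding do not change a token of the rule. Part (a) and induction from the root give the claim.

*(c) Resources.* The nonzero score matrices are $\log(T+1)$ times a coordinate copy. The value matrices have norm at most $C+1$. All have $O(p)$ nonzero entries.

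The hidden layers of $\psi_0$ compute, in order, $\beta$, the thresholds and $\Gamma$. Those of $\psi_1$ compute the absolute values, the scores, the terms $(\lambda s_{c'}-\lambda s_c)_+$ and $\Gamma$. Signed values are stored and carried forward as $s=s_+-(-s)_+$. The same identity pads $\psi_0$ to four hidden layers.

Each layer has $O(p)$ units. Every unit has $O(1)$ inputs, except for the $O(1)$ units computing $\theta$ and the scores, which have $O(p)$. So there are $O(p)$ nonzero coefficients, in positions independent of $t$. They have size $O(1)$, apart from $O(1)$ coefficients of size $\lambda$. Every weight matrix and bias therefore has Frobenius norm $O(\sqrt p+t^{-1})$.

Finally, every threshold is a sum of nonnegative terms on every real input, so the last inequality of (2) always applies. Together with $|\beta(s)|\le2|s|$, it gives $\|\psi_0(x)\|=O(\|x\|)$. It also gives $\|\psi_1(X)\|\le\sum_c\|L_cX\|=O(\|X\|)$. ∎

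## B Learning guarantees

### B.1 Covering numbers and reward gaps

**Lemma B.1 (Cover).** *Let $\Lambda\ge2$ bound $T$, the widths, the radii and the input column norms. At fixed depths and head count, $\log\mathcal N(\alpha)\le D\log(1+\Lambda^{O(1)}/\alpha)$.*

*Proof.* The output is computed from the input and the parameters by $O(1)$ matrix sums, transposes, products, ReLUs and masked softmaxes. In Frobenius norm the last two are 1-Lipschitz. For softmax, this holds because its Jacobian at a probability vector $\omega$ is $\operatorname{diag}(\omega)-\omega\omega^\top$, whose eigenvalues lie in $[0,1]$. Products satisfy

$$\|AB-A'B'\|_F\le\|A-A'\|_F\|B\|_F+\|A'\|_F\|B-B'\|_F.$$

By induction, every intermediate matrix has norm at most $\Lambda^{O(1)}$. It is also $L$-Lipschitz in the parameters under the maximum norm, with $L=\Lambda^{O(1)}$. Cut $[-\Lambda,\Lambda]^D$ into at most $(1+2\Lambda L/\alpha)^D$ cubes of side at most $\alpha/L$. One class member from each occupied cube gives an $\alpha$-cover. ∎

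**Lemma B.2 (Small gaps).** *In Setting 3, condition on the preferences and fix an internal node. For $0<t\le1$, the probability that two of its children's rewards differ by less than $t$ is at most $\binom C2t$.*

*Proof.* Let $f_1,f_0$ be the preferred and non-preferred utility densities. By change of variables, the reward densities at $r=2G_k(Y)-1\in(-1,1)$ are

$$g_i(r)=\frac C2\cdot\frac{f_i(Y)}{f_1(Y)+(C-1)f_0(Y)}.$$

Thus $g_1+(C-1)g_0=C/2$, and we can write $g_0=\frac12-h$ and $g_1=\frac12+(C-1)h$. Both densities are nonnegative, so $|h|\le\frac12$. The Gaussian ratio $f_1/f_0$ is increasing, so $h$ is increasing.

The joint densities of all ordered pairs of distinct children sum to

$$\frac{C^2}4-g_1(r)g_1(r')-(C-1)g_0(r)g_0(r')=C(C-1)\Big(\frac14-h(r)h(r')\Big).$$

Fix a spacing $s\in(0,t)$. The product $h(r)h(r+s)$ is negative only when $r$ and $r+s$ straddle the sign change of $h$. Such $r$ form a set of length at most $s$, on which the product is at least $-\frac14$. Therefore

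$$\int_{-1}^{1-s}\Big(\frac14-h(r)h(r+s)\Big)\,dr\le\frac{2-s}4+\frac s4=\frac12.$$

Integrating over $s$ bounds the expected number of pairs closer than $t$ by $C(C-1)t/2$. This also bounds the probability that such a pair exists. ∎

### B.2 Proof of Theorem 2

*Number of rounds.* The executor fits every label, so every ERM fits all stored labels. A model that fails its round errs by at least $\rho''$ on a stored prefix. The executor and all later models are exact on that prefix. Hence the failed models and the executor are pairwise at distance at least $\rho''$. A ball of radius $\rho''/3$ contains at most one of them, so at most $K-1$ rounds fail.

*The returned model.* Let $q$ be the probability that the current model errs by at least $\rho''$ on some admitted prefix of a new rollout. Given the past, the round passes with probability at most $e^{-Nq}$. A union bound over $K$ rounds shows that, with probability at least $1-\delta$, the returned model has $q\le\log(K/\delta)/N$.

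*Small errors cause no exit.* Suppose all errors on admitted prefixes of a rollout are below $\rho''$. A label can differ from the rule's token only in $P$ and $U$, so the $1/4$ test is passed.

The $U$ block of a visit starts from an exact embedding. It is copied once at each of the at most $C$ returns to that visit. Each prediction adds less than $\rho''$, so its error stays below $(C+1)\rho''$. The $P$ block starts from the parent's $U$, or from $a_0$, and passes through at most $C+1$ further predictions. Its error stays below $2(C+1)\rho''\le\eta$. The label of $\mathrm{end}$ inherits no error. So there is no first exit. ∎

### B.3 Proof of Theorem 3

*Every ERM interpolates.* Condition on the preferences. The teacher writes records at no more than $B_{\rm sel}$ nodes, since the last permitted selection receives none. Whether it writes them at a given node is decided before the rewards of that node's children are read. This event is therefore independent of those rewards.

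Summing Lemma B.2 over nodes, a trace contains a gap below $t_N$ with probability at most $B_{\rm sel}\binom C2t_N=\delta/(2N)$. So with probability at least $1-\delta/2$, the executor has zero training loss. Every ERM then has zero training error and meets the theorem's error condition.

*Generalization.* We may assume $v_N<1$. Put $\alpha=\rho_{\rm wb}/8$ and fix a smallest $\alpha$-cover. Call a member $G$ *bad* if

$$\mathbb P_I\big(e(G,I)+\sigma>3\alpha\big)>v_N.$$

The probability that some bad member satisfies $e(G,I_i)+\sigma\le3\alpha$ for all $i$ is at most $\mathcal N(\alpha)e^{-Nv_N}=\delta/2$. Exclude this event.

Let $F$ satisfy $\max_ie(F,I_i)+\sigma\le2\alpha$, and choose $G$ in the cover within $\alpha$ of $F$. Then $|e(F,I)-e(G,I)|\le\alpha$ for every $I$, so $G$ is not bad. With test probability at least $1-v_N$, we obtain

$$e(F,I)+\sigma\le4\alpha\le2/5.$$

*Write-back.* Fix such an instance, and suppose the stored prefix equals the teacher's. The next perturbed prediction is within $2/5<1/2$ of the teacher's token. That token's thoughts are node embeddings, or zero at $\mathrm{end}$. Write-back therefore restores the token exactly. Any preliminary clipping is harmless, since it cannot increase the distance to a thought. The records and the stopping decision then agree as well. By induction, all stored columns agree.

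*Reaching the goal.* The probability that some node of height above $\ell$ on the target path misranks its preferred child is at most $\sum_{k>\ell}H^{-3}C^{\ell-k}\le H^{-3}$. Otherwise the teacher descends directly to the ancestor of $s^\star$ of height $\ell$. It finds $s^\star$ before leaving that subtree, which has at most $2C^\ell\le2H$ edges. This takes at most $3H\le B_{\rm sel}$ selections. A union bound gives success probability at least $1-H^{-3}-v_N$.

*Rate.* Apply Lemma B.1 with $\alpha>1/16$ and $\Lambda=(NH/\delta)^{O(1)}$. ∎

## C Correspondence with the source

*Table 2: Where each step of the source is replaced or retained.*

| In the source | Here |
|---|---|
| Theorems 2 and E.8(a)–(c) | Theorem 1 |
| Gadget library (Lemma A.6) | The maps $\Gamma$ and $\beta$ |
| Counter logic before attention, and $C+1$ addressed reads (Lemma E.5) | Three reads that do not depend on the action (Lemma A.2) |
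| Reward and embedding ramps, Boolean gates and routing (Lemmas E.4, E.6 and the surrounding construction) | One margin bound (Lemma A.3) and formula (1) |
| Clamps, guards and blockwise growth estimates | The inequality in (2) |
| Covariance estimate for reward gaps (Lemma B.3) | One sign change (Lemma B.2) |
| Layerwise Lipschitz constants (Lemmas C.1–C.3) | One induction over matrix operations (Lemma B.1) |
| Theorems 3 and 5 | Theorems 2 and 3, by the same packing and covering arguments |
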